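# THE REMAINDER TERM FOR ADAPTIVE SPLINE ESTIMATES OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

**I.** Suppose that a function $f$ on $(0,1)$ is to be recovered from the observations

$$y_i=f(x_i)+\sigma\xi_i,\qquad x_i=(2i-1)/(2n),\quad i=1,\dots,n,\tag{1}$$

where the $\xi_i$ are independent standard Gaussian variables. Let $f$ belong to $W_2^q(P,V)=\{f:\|D^qf\|^2\le P,\ \|f\|^2\le V\}$. Here $q\ge1$ is an integer, $\|\cdot\|$ is the norm of $L_2(0,1)$, and $V>0$ is fixed throughout. We measure the quality of an estimate $\hat f$ by

$$R_n(\hat f;q,P)=\sigma^{-2}\sup_{f\in W_2^q(P,V)}E_f\sum_{i=1}^n\big[\hat f(x_i)-f(x_i)\big]^2 .$$

This is the maximal mean square error at the design points, in units of $\sigma^2/n$.

If $q$, $P$ and $\sigma$ are known, Pinsker's filter [2], carried over to splines in [3], [4], guarantees $R_n\le L_n(q,P)$, and no estimate does better than $(1+o(1))L_n(q,P)$. The bound $L_n$ is written out in (3) below. It satisfies

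$$L_n(q,P)=\frac{qw}{q+1}+O(1),\qquad w=\left[\frac{(q+1)(2q+1)\,nP}{q\,\pi^{2q}\sigma^2}\right]^{1/(2q+1)} .\tag{2}$$

We call $\mathcal E_n(\hat f;q,P)=R_n(\hat f;q,P)-L_n(q,P)$ the *excess* of $\hat f$.

Efromovich and Pinsker [5] found that Pinsker's bound can be reached asymptotically without knowing the class. Golubev and Nussbaum [1] achieved this in model (1) by choosing both the order and the bandwidth of a spline from an unbiased risk estimate. Their proof gives $\mathcal E_n\le C(r)n^r\sqrt w$ for every $r>0$. Two questions remain. Is the excess of their estimate really so large? And how small can the excess of an adaptive estimate be?

Later work has mainly supplied upper bounds. For a fixed order, Kneip's inequality [6] gives the remainder $C\sqrt w$; see also [7]. Exponential weighting reduces it to $C\log w$ [8]. The strongest result, due to Bellec and Yang [9], gives a bounded excess for known $q$ and $\sigma$, and $C(1+\log K)$ when $K$ orders are tried, with unspecified constants. Selection rules are known to be inferior to aggregation for suitably constructed candidates [10], [11]. Such examples do not determine the maximal risk of a given estimate over a Sobolev class. The second-order expansions in [12], [13] concern a known ellipsoid.

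We answer both questions for every fixed $q$. The excess of the estimates of [1] lies between $c\sqrt w$ and $C\sqrt{w\log n}$, so the power of $n$ in their remainder cannot be improved. The least excess that can be guaranteed uniformly over a compact interval of positive values of $P$ converges to an explicit constant $\kappa_q>0$. A single estimate attains these constants without knowing $q$, $P$, $V$ or $\sigma$.

**II.** Let $\varphi_1^q,\dots,\varphi_n^q$ be the Demmler–Reinsch basis [14] of natural splines of degree $2q-1$ with knots $x_i$. The vectors $n^{-1/2}(\varphi_k^q(x_i))_{i\le n}$ form an orthonormal basis of $\mathbb R^n$, which we call the basis of order $q$, and

$$\int_0^1D^q\varphi_k^q\,D^q\varphi_l^q=a_k^2\delta_{kl},\qquad 0=a_1=\dots=a_q<a_{q+1}\le\dots\le a_n .$$

Let $\mathcal S_N^q$ be the span of the first $N$ basis vectors, and let $\Lambda_q$ be the matrix with eigenvalues $a_k^2$ in this basis.

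Put $z=(y_i/\sigma)$ and $\theta=(f(x_i)/\sigma)$, so that $z=\theta+\xi$. An estimate $\hat\theta$ gives an estimate of $f$ by interpolation of $\sigma\hat\theta$, and its loss is the squared Euclidean norm $|\hat\theta-\theta|^2$. From now on the coordinates $z_k,\theta_k$ refer to the basis of order $q$. By the extremal property of splines,

$$Q(\theta):=\theta^T\Lambda_q\theta\le n\sigma^{-2}\|D^qf\|^2\le Q:=nP/\sigma^2 .$$

Pinsker's bound is $L_n(q,P)=L(Q)$, where

$$L(Q)=\min_{\mu>0}\Big\{\sum_k(1-\mu a_k)_+^2+\mu^2Q\Big\}.\tag{3}$$

The minimizer $\mu=\mu(Q)$ satisfies

$$Q=\sum_ka_k(\mu^{-1}-a_k)_+,\qquad L(Q)=\sum_k(1-\mu a_k)_+,\qquad L'(Q)=\mu^2 .\tag{4}$$

We need a few facts about these bases. Eigenvalue bounds like (i) are classical [3], [15], and (2) follows from (i) and (3).

LEMMA 1. (i) *For $q<k\le n$ we have $[\pi(k-q)]^q(1-Ck^2/n^2)\le a_k\le(\pi k)^q$.*

(ii) *There is a matrix $\Lambda_q^\circ\ge\Lambda_q$ with $\operatorname{rank}(\Lambda_q^\circ-\Lambda_q)\le q$ which is diagonal in the discrete Fourier basis. Its eigenvalue at frequency $j$, $|j|\le n/2$, lies between $cj^{2q}$ and $Cj^{2q}$.*

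(iii) *Let $h$ be continuous with compact support in $[0,\infty)$, and let $t\to\infty$, $t=o(n)$. The matrices with eigenvalues $h(k/t)$ in the bases of two fixed orders differ by $o(\sqrt t)$ in the Frobenius norm.*

Let $H(\beta,t)$ be the matrix with eigenvalues $[1-((k-\beta)_+/t)^\beta]_+$ in the basis of order $\beta$. Both estimates of [1] have the form $H(\beta,t)z$. For $\bar f_n$, the integers $\beta,t\in[1,n]$ minimize $|z-Hz|^2+2\operatorname{tr}H$. For $f_n^*$, which does not use $\sigma$, the integers $\beta,t\in[1,n^{1-\gamma}]$ minimize $|z-Hz|^2(1+2n^{-1}\operatorname{tr}H)$.

THEOREM 1. *Fix $q\ge1$, positive $P,V,\sigma$, and $\gamma\in(0,\frac12)$. There are $c,C>0$ such that, for all large $n$, both $\hat f=\bar f_n$ and $\hat f=f_n^*$ satisfy*

$$c\sqrt w\le\mathcal E_n(\hat f;q,P)\le C\sqrt{w\log n}.$$

The lower bound comes from the choice of the order. We shall construct a function on the boundary of the class for which the criterion cannot reliably decide between the orders $q$ and $q+1$.

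To state the bound for arbitrary estimates, put

$$T_q=-\frac1\pi\int_0^\infty\log\Big[1-(q+1)\int_0^1\frac{x^{3q}\,dx}{x^{2q}+s^2}\Big]ds,\qquad \kappa_q=4T_q-\frac{4(q+1)}{3q+1}+\frac{2(q+1)}{4q+1}.$$

The inequality $-\log(1-u)>u$ gives $\kappa_q>2(q+1)\int_0^1x^{2q}(1-x^q)^2dx>0$. For example,

$$\kappa_1=-\frac4\pi\int_0^\infty\log\big[s^2\log(1+s^{-2})\big]ds-\frac65\approx1.18 .$$

THEOREM 2. *For fixed $q\ge1$, $V,\sigma>0$ and $0<P_1<P_2$,*

$$\liminf_{n\to\infty}\ \inf_{\hat f}\ \sup_{P_1\le P\le P_2}\mathcal E_n(\hat f;q,P)\ge\kappa_q .$$

*The infimum is over all estimates, which may depend on $q,V,\sigma,P_1,P_2$.*

The following reasoning leads to an estimate attaining this bound. Suppose that a cutoff $W$ is given and that $z_k$, $k\le W$, is multiplied by $1-\nu a_k$. The unbiased risk estimate is smallest for $\nu=B/A$, where $A=\sum_{k\le W}a_k^2z_k^2$ and $B=\sum_{k\le W}a_k$. This is a rule of Berger's type [16]. One may also choose $\nu$ separately in several blocks, in the spirit of [5]. It turns out that the difference between these two rules can be rotated without changing the main term of the risk estimate. The rotation does change the term of order one, and we choose it to minimize that term.

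Fix an integer $J\ge2$. For $1\le j\le J$ put

$$d_j=(j/J)^q,\qquad e_j=\big[(j/J)^{q+1}-((j-1)/J)^{q+1}\big]^{1/2},\tag{5}$$

and let $D=\operatorname{diag}(d_j)$, $D_e=[D(I-ee^T)D]^{1/2}$. Since $|e|=1$, the polar decomposition gives an orthogonal matrix $\Omega_0$ with $\operatorname{tr}[\Omega_0(I-ee^T)D]=\operatorname{tr}D_e$. Let $\Omega=(1-J^{-2})\Omega_0$. For the blocks $I_j=\{k:(j-1)W/J<k\le jW/J\}$ define

$$A_j=r_j^2=\sum_{I_j}a_k^2z_k^2,\quad B_j=\sum_{I_j}a_k,\quad v_j=\frac{B_j}{r_j}-\nu r_j,\quad \Gamma_j=\frac{B_j}{A_j}-\frac{(\Omega v)_j}{r_j},$$

where $r_j>0$ and $\nu=B/A$. Set

$$\hat\theta_k[W]=(1-\Gamma_ja_k)z_k\quad(k\in I_j),\qquad \hat\theta_k[W]=0\quad(k>W).\tag{6}$$

The cutoff has to be located only roughly. Put $m_q=n^{1/(2q+1)}$, $M_q=\lceil m_q\log n\rceil$, $\Delta=m_q^{11/20}$ and $\omega(Q)=\pi^{-1}\mu(Q)^{-1/q}$. Let $\hat Q$ be the point of $[n/\log n,\,n\log n]$ nearest to $\sum_{k\le M_q}a_k^2(z_k^2-1)$, and let $\hat\omega=\omega(\hat Q)$. Define

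$$\hat\theta^{(q)}=\sum_i\chi_i^2\,\hat\theta[W_i],\qquad W_i=\lceil(i+3)\Delta\rceil,\qquad \chi_i=\cos\Big(\frac\pi2\min\{1,|\hat\omega/\Delta-i|\}\Big).\tag{7}$$

Note that $\sum\chi_i^2=1$. We let $J=J_n(q)$ tend to infinity sufficiently slowly.

Next we choose the order, by a variant of Lepskii's method [17]. For $1\le p\le\log\log n$ put $N_p=\lceil n^{1/(2p+2)}\rceil$. Let $\Pi_p$ be the projector on $\mathcal S_{N_p}^{p+1}$, and let $\Pi_p'$ be the projector on the orthogonal complement of this space in $\mathcal S_{N_p}^{p+1}+\mathcal S_{M_p}^p$. Put

$$X_p=|\Pi_p'z|^2-\operatorname{tr}\Pi_p',\qquad \mathcal B_p=\{u:|u-\Pi_pz|^2\le2|X_p|+m_p/\log n\}.$$

Let $\hat p$ be the first $p$ with $X_p>N_p$, or the last admissible $p$ if there is none. Project $\hat\theta^{(\hat p)}$ successively on $\mathcal B_{\hat p},\mathcal B_{\hat p-1},\dots,\mathcal B_1$.

Finally, we carry out these projections in the original scale, with $\sigma$ replaced by $\hat\sigma_p$ in the definitions of $\sigma\hat\theta^{(p)}$, $X_p$ and $\sigma\mathcal B_p$. Here $\hat\sigma_p^2$ is the mean square of the coordinates of $(y_i)$ with $k>n/2$ in the basis of order $p$. Denote the resulting estimate of $f$ by $\tilde f_n$. It depends on the observations alone.

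THEOREM 3. *For all fixed $q\ge1$, $V,\sigma>0$ and $0<P_1<P_2$,*

$$\lim_{n\to\infty}\ \sup_{P_1\le P\le P_2}\mathcal E_n(\tilde f_n;q,P)=\kappa_q .$$

**III.** Below, $c$ and $C$ are positive constants independent of $n$. An event is *negligible* if its probability decreases faster than every power of $n$, uniformly over the class considered.

We use the standard inequalities

$$\|f\|^2\le\frac Cn\sum_if^2(x_i)+\frac C{n^{2q}}\|D^qf\|^2,\qquad \max|f|+\|D^pf\|\le C(\|f\|+\|D^qf\|),\quad p\le q.\tag{8}$$

By the first, every $\theta$ with $Q(\theta)\le Q$ and $|\theta|^2=o(n)$ comes from a spline in $W_2^q(P,V)$ when $n$ is large. By the second, $|\theta|^2\le Cn$ on this class. All deviation bounds follow from the usual inequality for a vector $b$ and a symmetric matrix $F$: with probability at least $1-4e^{-x}$,

$$|b^T\xi+\xi^TF\xi-\operatorname{tr}F|\le C(|b|+\|F\|_{\rm Frob})\sqrt x+C\|F\|_{\rm op}\,x .\tag{9}$$

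*Proof of Lemma 1.* The form $\Lambda_q$ is obtained by minimizing $\|D^qg\|^2$ over interpolants $g$. Define $\Lambda_q^\circ$ in the same way, with the $q$ additional conditions $D^ig(1)=D^ig(0)$, $i<q$. Then $\Lambda_q^\circ\ge\Lambda_q$. The two forms agree whenever the natural interpolating spline satisfies these conditions, so their difference has rank at most $q$. The same holds for the antiperiodic conditions $D^ig(1)=-D^ig(0)$.

By Fourier expansion, the two new forms have the eigenvalues

$$\Big[\sum_{l\in\mathbb Z}\big(\pi(k+2ln)\big)^{-2q}\Big]^{-1},\qquad -n<k\le n,$$

with $k$ even in the periodic case and odd in the antiperiodic case. These numbers increase with $|k|$ and lie between $(\pi k)^{2q}/(1+C(k/n)^{2q})$ and $(\pi k)^{2q}$. This proves (ii). Interlacing gives (i); for the lower bound use the form whose parity is that of $k-q$.

For (iii) it is enough, by these eigenvalue bounds, to compare $h(\Lambda_q^{1/2q}/\pi t)$ with the same function of $\Lambda_q^\circ$. Approximate this function uniformly within $\varepsilon$ by a polynomial in the resolvent $(I+t^{-2q}\Lambda)^{-1}$. The two polynomials differ by a matrix of bounded rank. The original difference has rank $O(t)$ and bounded operator norm. Its squared Frobenius norm is therefore at most $C(\varepsilon)+C\varepsilon^2t$. ∎

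LEMMA 2. *Let $j$ range over $1,\dots,J$ or over $2,\dots,J-1$. Take $e_j$ from* (5), *and take any $d_j$ with $((j-1)/J)^q<d_j\le(j/J)^q$. Then $\operatorname{tr}(D-D_e)\to T_q$ as $J\to\infty$.*

*Proof.* The identity $\pi\sqrt x=\int_0^\infty\log(1+x/s^2)\,ds$ and the determinant formula for a perturbation of rank one give

$$\operatorname{tr}(D-D_e)=-\frac1\pi\int_0^\infty\log\frac{\det(s^2I+D_e^2)}{\det(s^2I+D^2)}\,ds=-\frac1\pi\int_0^\infty\log\Big[1-\sum_j\frac{e_j^2d_j^2}{d_j^2+s^2}\Big]ds .$$

The sum is a Riemann sum for the inner integral term in $T_q$. The logarithm is bounded in absolute value by the integrable function $\log(1+s^{-2})$. ∎

*Proof of Theorem 1.* We first consider $\bar f_n$. For a candidate $H$ write $G=I-H$ and $\mathcal L(H)=|G\theta|^2+\operatorname{tr}H^2$. Up to a term independent of $H$ the criterion is $\mathcal L(H)+X(H)$, and the loss is $\mathcal L(H)+Y(H)$, where

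$$\begin{aligned}X(H)&=2\xi^TG^2\theta+\xi^T(G^2-I)\xi-\operatorname{tr}(G^2-I),\\ Y(H)&=-2\xi^THG\theta+\xi^TH^2\xi-\operatorname{tr}H^2 .\end{aligned}$$

By (9), with probability at least $1-n^{-10}$ all candidates satisfy

$$|X(H)|+|Y(H)|\le C\sqrt{\mathcal L(H)\log n}+C\log n .\tag{10}$$

The complementary event contributes $o(1)$ to the risk.

Put $c_\beta=\int_0^1(1-x^\beta)^2dx$ and $\ell(t)=c_qt+Q(\pi t)^{-2q}$. The function $\ell$ has its unique minimum $qw/(q+1)$ at $t=w$. Lemma 1(i) gives $\mathcal L(H(q,\lceil w\rceil))\le L(Q)+O(1)$ on the whole class. Together with (10) this proves the upper bound. The lower bound takes four steps.

1) *Choice of a spectral profile.* Let $u(s)=(s^{-q}-1)_+$ and, for real $\beta\ge q$,

$$\rho(\beta,x)=c_\beta x+\int_0^1\min\{1,(s/x)^{2\beta}\}\,u(s)\,ds .$$

The derivative $\partial_x\rho=c_\beta-2\beta\int_0^1s^{2\beta}u(xs)\,ds$ is strictly increasing in $x$. For $x\le1$,

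$$\rho(\beta,x)=\frac{\beta-1}{\beta+1}\,x+\frac{x^{1-q}}{2\beta+1-q}+\int_x^1u .$$

Hence the minimum over $x$ is attained at $x^q=(\beta+1)/(2\beta+1-q)$. At that point $\partial_\beta\rho=2x(1-x^q)/(\beta+1)^2$. It follows that $\min_x\rho(\beta,x)$ increases strictly with $\beta$, starting from $\rho(q,1)=q/(q+1)$.

Choose $x_0$ with $\int_{x_0}^1u>2\min_x\rho(q+2,x)$. Let $\rho_K$ be defined like $\rho$, with $u_K=\min(u,K)$ in place of $u$, where $K>u(x_0)$. For $x\le x_0$ we have $\rho_K\ge\int_{x_0}^1u$. For $x\ge x_0$ the function $\rho_K$ is strictly convex in $x$, and

$$0\le\rho-\rho_K\le x^{-2q}\int_0^1s^{2q}(u-u_K)\,ds .\tag{11}$$

We may therefore fix $K$ so large that $\rho_K(q+1,\cdot)$ has a unique minimizer $x_1$, and its minimum $\rho_1$ satisfies

$$\frac q{q+1}<\rho_1<\inf_{\beta\ge q+2}\ \inf_x\rho_K(\beta,x).\tag{12}$$

Define $m$ by $m\rho_1=qw/(q+1)$. The ratio $m/w$ is a constant smaller than one.

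2) *Construction of the function.* Put $k_0=\lceil w^{3/4}\rceil$. The basis vectors of order $q$ with $k_0<k\le(q+1)k_0$ span a space of dimension $qk_0$. By counting dimensions, this space contains a unit vector $\psi$ with

$$\Lambda_q\psi=\Lambda_q^\circ\psi,\qquad \psi\perp\mathcal S_{k_0}^\beta\quad(1\le\beta<q).$$

By Lemma 1(ii), $\Lambda_{q+1}\le C(\Lambda_q^\circ)^{(q+1)/q}$. Since $(q+1)/q\le2$, Jensen's inequality gives

$$\psi^T\Lambda_{q+1}\psi\le C|\Lambda_q^\circ\psi|^{(q+1)/q}\le Ck_0^{2q+2}.\tag{13}$$

Let $\Theta$ be diagonal in the basis of order $q$, with entries $u_K(k/m)$ for $k>(q+1)k_0$ and zero otherwise. Draw $\theta'$ from $N(0,\Theta)$. By (9), outside a negligible event,

$$|F\theta'|^2=\operatorname{tr}(F\Theta F^T)+o(w)\tag{14}$$

uniformly over any prescribed collection of polynomially many matrices $F$ of bounded operator norm. The matrices to which we apply (14) do not depend on $\theta'$, and we fix a realization for which it holds.

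Put $p_0=\int s^{2q}u$, $p_K=\int s^{2q}u_K$ and $p_1=p_0(w/m)^{2q+1}$. Then $Q=\pi^{2q}m^{2q+1}p_1$ and $Q(\theta')/Q\to p_K/p_1<1$. For $\tau$ near one we can thus define

$$\theta=\tau\theta'+\alpha\psi,$$

with $\alpha>0$ determined by $Q(\theta)=Q$. We have $|\theta'|^2=O(w)$ and $\alpha^2\asymp w(w/k_0)^{2q}=o(n)$. So $\theta$ comes from a function in $W_2^q(P,V)$.

3) *Risks of the candidates.* Since $\operatorname{tr}H^2\ge c\min(n,\beta+t)$, only candidates with $\beta+t\le Cw$ matter.

If $\beta<q$, the orthogonality of $\psi$ to $\mathcal S^\beta_{k_0}$ gives $|G\psi|\ge c(k_0/w)^{q-1}$. Hence $\mathcal L(H)/w\to\infty$.

If $\beta=q$ and $t\ge m$, then Lemma 1(i) gives $\mathcal L(H)=\ell(t)+O(w^{1/4})$, because $\theta$ is supported on $k_0<k\le m$. If $\beta=q$, $t=xm$ with $x_0\le x\le1$, and $\tau=1+o(1)$, then by (11)

$$\frac{\mathcal L(H)}m=\rho_K(q,x)+\frac{p_1-p_K}{x^{2q}}+o(1)\ge\rho(q,1)+p_1-p_0+o(1)=\frac{\ell(m)}m+o(1).$$

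Here $\ell(m)\ge\ell(w)+cw$. For $x<x_0$ the bias due to $\theta'$ already exceeds $\ell(w)+cw$.

Now let $\beta>q$, and let $\Pi$ be the projector on the orthogonal complement of $G\psi$. By (14),

$$|G\theta|^2\ge\tau^2|\Pi G\theta'|^2\ge\tau^2\operatorname{tr}(G^2\Theta)-o(w).$$

The trace is smallest when the increasing eigenvalues of $G^2$ are paired with the decreasing eigenvalues of $\Theta$. Moreover, the eigenvalue sequence of $H$ is at $\ell_1$-distance $O(1)$ from $[1-(k/(\beta+t))^\beta]_+$, uniformly in $\beta$ and $t$. Indeed, one sequence dominates the other, and their sums differ by $O(1)$. Consequently, uniformly in $\beta>q$,

$$\mathcal L(H)\ge m\rho_K^\tau\big(\beta,(\beta+t)/m\big)-o(w),\tag{15}$$

where $\rho_K^\tau$ is formed with the profile $\tau^2u_K$.

For $\beta=q+1$ and $t\asymp w$, let $\tilde G$ have the eigenvalues of $G$ in the basis of order $q$. By (13) and Lemma 1(i), both $\alpha^2|G\psi|^2$ and $\alpha^2|\tilde G\psi|^2$ are $o(w)$. Lemma 1(iii) and (14) then give

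$$\|G^i-\tilde G^i\|_{\rm Frob}^2+|(G^i-\tilde G^i)\theta|^2=o(w),\qquad i=1,2.\tag{16}$$

For these candidates (15) is therefore an equality up to $o(w)$.

The minimum of $\rho_K^\tau(q+1,\cdot)$ increases strictly with $\tau$ and equals $\rho_1$ at $\tau=1$. Given a constant $b>0$, the intermediate value theorem thus provides $\tau=1+o(1)$ such that

$$\min_t\mathcal L(H(q+1,t))=L(Q)+b\sqrt w,\qquad \min_t\mathcal L(H(q,t))=L(Q)+O(w^{1/4}).$$

Let $H_1=H(q,t_1)$ and $H_2=H(q+1,t_2)$ be the minimizers. Then $t_1\sim w$ and $t_2\sim x_1m$. By (12) and the bounds above, there are $\varepsilon_n\to0$ such that, on the event (10), the selected pair lies in one of the two windows

$$\{\beta=q,\ |t-t_1|\le\varepsilon_nw\},\qquad\{\beta=q+1,\ |t-t_2|\le\varepsilon_nw\}.$$

4) *Risk of the selected candidate.* Within a window, replacing $t$ by $t+1$ changes $O(w)$ eigenvalues of $G$, each by a factor $1+O(1/w)$. The corresponding increments of $X(H)$ and $Y(H)$ have standard deviation $O(w^{-1/2})$. Their oscillations over a window thus have expectation $O(\varepsilon_n\sqrt w)$.

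Put $X=X(H_2)-X(H_1)$ and $Y=Y(H_2)-Y(H_1)$. The minima of the criterion over the two windows differ by $b\sqrt w+X+o_P(\sqrt w)$. Since $EY(H_1)=0$, the risk at $\theta$ is at least

$$L(Q)+E\big[(b\sqrt w+Y)\,\mathbf 1\{\text{order }q+1\text{ is selected}\}\big]-o(\sqrt w).\tag{17}$$

Let $Z=X-Y$. The variances of $X$ and $Z$ are at most $C_1w$. Writing $g_{1k},g_{2k}$ for the eigenvalues of $G_1,G_2$ and using (16), we find

$$\begin{aligned}\operatorname{Cov}(X,Z)&=4\theta^T(G_2^2-G_1^2)(G_2-G_1)\theta+4\operatorname{tr}\big[(G_2^2-G_1^2)(G_2-G_1)\big]\\&=4\sum_k(g_{2k}-g_{1k})^2(g_{1k}+g_{2k})(\theta_k^2+1)+o(w)\ge c_1w,\end{aligned}$$

because the two filters have different limiting shapes. The constants $c_1,C_1$ do not depend on $b$.

The cumulants of $(X,Z)/\sqrt w$ of order three and higher tend to zero, since the quadratic parts have bounded operator norm. Along any subsequence on which the covariances converge, this vector is therefore asymptotically Gaussian. Let $s^2\in[c_1^2/C_1,C_1]$ be the limiting variance of $X/\sqrt w$, and let $\lambda\ge c_1/C_1$ be the limiting regression coefficient of $Z$ on $X$. With $\Phi$ and $\phi$ the standard normal distribution function and density, the expectation in (17), divided by $\sqrt w$, tends to

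$$b\,\Phi(-b/s)-(1-\lambda)s\,\phi(b/s)\ge s\,\phi(b/s)\Big[\lambda-\frac1{1+b^2/s^2}\Big].$$

The inequality is the usual bound for Mills' ratio. For $b^2=2C_1^2/c_1$ the right-hand side is bounded away from zero. This proves the theorem for $\bar f_n$.

The criterion of $f_n^*$ contains the additional term $2(|Gz|^2/n-1)\operatorname{tr}H$. On the event (10), and outside a negligible event, this term is $O\big((n^{-1/2}\log n+\mathcal L(H)/n)\operatorname{tr}H\big)$. Also $\operatorname{tr}H\le C\min\{\mathcal L(H),n^{1-\gamma}\}$. The term is thus uniformly $o(\mathcal L(H))$, so the selected candidate has $\mathcal L(H)=O(w)$. For such candidates it is $o(1)$, since $w=O(n^{1/3})$. Both bounds follow as before. ∎

*Proof of Theorem 2.* We perturb Pinsker's Gaussian prior by correlated random factors, and compare the Bayes risk with the mean of $L(Q(\theta))$.

Fix $P\in(P_1,P_2)$, with the corresponding $Q$, $\mu$ and $w$. Put $g_k=\mu a_k$, $N=\#\{k:g_k<1\}$ and $b=\sum_{k\le N}g_k$. Then $N\sim w$ and $b\sim w/(q+1)$. Fix $J\ge3$ and split $\{1,\dots,N\}$ into consecutive blocks $I_j$ of sizes $n_j\sim N/J$. In this proof vectors and matrices are indexed by $j=2,\dots,J-1$. We take $e_j$ from (5) and put $d_j=J\int_{(j-1)/J}^{j/J}x^qdx$, so that

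$$n_j^{-1}\sum_{I_j}g_k\to d_j,\qquad b^{-1}\sum_{I_j}g_k\to e_j^2 .$$

Let $s=(s_j)$ have a fixed smooth compactly supported density with mean zero, covariance matrix $\Psi$ and finite Fisher information matrix $\mathcal J$. Put

$$\tilde g_k=g_k\big(1+s_j\sqrt{2/n_j}\big)\quad(k\in I_j,\ 1<j<J),\qquad \tilde g_k=\max(g_k,w^{-3/2})\quad(k\in I_1\cup I_J).$$

Given $s$, let the $\theta_k$, $k\le N$, be independent $N(0,\tilde g_k^{-1}-1)$ variables, and let the other coordinates vanish. The variances are positive for large $n$.

Given $(s,z)$, the law of $\theta_k$ is $N((1-\tilde g_k)z_k,\,1-\tilde g_k)$. By (4), the Bayes risk equals

$$L(Q)+\sum_jE\Big[\frac2{n_j}\sum_{I_j}g_k^2z_k^2\cdot\operatorname{Var}(s_j\mid z)\Big]+o(1).$$

Here $n_j^{-1}\sum_{I_j}g_k^2z_k^2\to d_j$ in mean, and $s$ is bounded. The Fisher information $\mathcal I(s)$ of $z$ tends to $I$ uniformly in $s$. The van Trees inequality $E\operatorname{Cov}(s\mid z)\ge(E\mathcal I(s)+\mathcal J)^{-1}$ (see [18]) shows that the Bayes risk is at least

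$$L(Q)+2\operatorname{tr}\big[D(I+\mathcal J)^{-1}\big]+o(1).\tag{18}$$

Next consider

$$S=\mu^2(Q(\theta)-Q)=\sum_{k\le N}\big[g_k^2\theta_k^2-g_k(1-g_k)\big].$$

We have $E|S|^r=O(w^{r/2})$ for every $r>0$, and

$$E(S\mid s)=\sum_j\Big[\big(1+s_j\sqrt{2/n_j}\big)^{-1}-1\Big]\sum_{I_j}g_k+o(1).$$

Also $\operatorname{Var}(S\mid s)/b\to c_0:=2(q+1)\int_0^1x^{2q}(1-x^q)^2dx$. Therefore

$$ES\to2\operatorname{tr}(D\Psi),\qquad ES^2/b\to2e^TD^{1/2}\Psi D^{1/2}e+c_0 .\tag{19}$$

The event $\mathcal G=\{|S|\le w^{2/3},\ |\theta|^2\le n^{9/10}\}$ has a negligible complement, because the $L_r$-norms of $|\theta|^2$ are $O(w^{5/2})=O(n^{5/6})$. By (4), $L'$ is locally Lipschitz and $L''=-2\mu^3/\sum_{\mu a_k<1}a_k$ almost everywhere. Hence, uniformly on $\mathcal G$,

$$L(Q(\theta))=L(Q)+S-(1+o(1))S^2/b .\tag{20}$$

On $\mathcal G$ the vector $\theta$ comes from a function in $W_2^q(P',V)$, where $P'=\sigma^2Q(\theta)/n\in[P_1,P_2]$. Projecting an estimate on the ball of radius $\sqrt n$ does not increase its loss on $\mathcal G$. After this projection the complement of $\mathcal G$ contributes $o(1)$ to the Bayes risk. By (18)–(20), the lower limit in the theorem is at least

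$$2\operatorname{tr}\big[D(I+\mathcal J)^{-1}\big]-2\operatorname{tr}(\tilde D\Psi)+c_0,\qquad \tilde D=D^{1/2}(I-ee^T)D^{1/2}.\tag{21}$$

It remains to choose the law of $s$. The matrix problem is the one that occurs for the distance between two Gaussian laws [19]. Now $|e|<1$, so $D_e$ is invertible, and $D_e\le D$ since $D_e^2\le D^2$. The matrix $\Sigma=D^{1/2}D_e^{-1}D^{1/2}$ therefore satisfies

$$\Sigma\ge I,\qquad \operatorname{tr}(D\Sigma^{-1})=\operatorname{tr}(\tilde D\Sigma)=\operatorname{tr}D_e .$$

Take smooth truncations of $N(0,\Sigma-I+\varepsilon I)$, remove the truncation, and let $\varepsilon\to0$. Then $\Psi\to\Sigma-I$ and $(I+\mathcal J)^{-1}\to I-\Sigma^{-1}$. So (21) tends to

$$4\operatorname{tr}(D-D_e)-2e^TDe+c_0 .$$

As $J\to\infty$ we have $e^TDe\to(q+1)/(2q+1)$, and by Lemma 2 the last expression tends to $\kappa_q$. ∎

For the upper bound we use Stein's formula [20]. If $u$ is weakly differentiable and $|u|^2$ and its first derivatives are integrable, the risk of $z+u(z)$ is the mean of $n+|u|^2+2\operatorname{div}u$. Denote this statistic for the estimate (6) by $U_W$, and put

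$$F_W=W-B^2/A+\sum_{k>W}(z_k^2-1).$$

LEMMA 3. *Let $\hat e=r/|r|$ and $\bar a_j=\max_{I_j}a_k$. Then*

$$U_W\le F_W-J^{-2}|v|^2+4\nu\sum_j\bar a_j\big(1-[\Omega(I-\hat e\hat e^T)]_{jj}\big)+8a_W|v|\sum_jr_j^{-1}.$$

*Proof.* With $\alpha_j=A_j^{-1}\sum_{I_j}a_k^3z_k^2\le\bar a_j$, differentiation gives

$$U_W=W+\sum_j\Big[A_j\Gamma_j^2-2B_j\Gamma_j-2\alpha_jr_j\frac{\partial\Gamma_j}{\partial r_j}\Big]+\sum_{k>W}(z_k^2-1).$$

Since $|v|^2=\sum B_j^2/A_j-B^2/A$, the first two terms in the bracket sum to

$$|\Omega v|^2-|v|^2-B^2/A\le-J^{-2}|v|^2-B^2/A .$$

Further, $B_j/A_j=\nu+v_j/r_j$ and $\partial v_i/\partial r_j=-\delta_{ij}(B_j/A_j+\nu)+2\nu\hat e_i\hat e_j$. Hence

$$-r_j\frac{\partial\Gamma_j}{\partial r_j}=2\nu\big(1-[\Omega(I-\hat e\hat e^T)]_{jj}\big)+\frac{(2-\Omega_{jj})v_j-(\Omega v)_j}{r_j}.$$

The first summand is nonnegative, because $\Omega(I-\hat e\hat e^T)$ is a contraction. The second is at most $4|v|/r_j$. ∎

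*Proof of Theorem 3.* In view of Theorem 2 only the upper bound is needed. In steps 1)–3) we study $\hat\theta^{(q)}$ for fixed $J$ and known $\sigma$. All bounds there are uniform over $Q(\theta)\le Q$, with $Q/n$ in a compact subset of $(0,\infty)$.

The blocks have growing size, so every fixed negative moment of $A_j$ is bounded for large $n$. Thus Stein's formula applies, and the statistics below have second moments bounded by a power of $n$. Negligible events contribute $o(1)$ to their means.

1) *The mixture and the cutoff.* Write $\hat\theta[W_i]=z+u_i$ and $u=\sum\chi_i^2u_i$. As in [21], the risk estimate of the mixture (7) is

$$\sum_i\Big[\chi_i^2U_{W_i}-\chi_i^2|u_i-u|^2+4\chi_i\nabla\chi_i^T(u_i-u)\Big]\le\sum_i\chi_i^2U_{W_i}+4\sum_i|\nabla\chi_i|^2 .\tag{22}$$

This use of squared weights is the localization device familiar from the theory of Schrödinger operators.

Let $Q'=\sum_{k\le M_q}a_k^2\theta_k^2$ and $Q_*=\max(Q',n/\log n)$. From now on write $\mu=\mu(Q_*)$ and $\omega=\omega(Q_*)$. By (4), the logarithmic derivative of the function $\omega(\cdot)$ at a point $x$ is at most $1/x$. The variance of the sum defining $\hat Q$ and the mean square of its gradient are at most $n^2m_q^{-1}\log^Cn$. Therefore $E|\nabla\hat\omega|^2\le m_q\log^Cn=o(\Delta^2)$, and the last term of (22) has mean $o(1)$.

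By (9), we also have $|\hat\omega-\omega|\le\Delta$ outside a negligible event. It thus suffices to bound $U_W$ simultaneously for

$$\omega+\Delta\le W\le\bar W:=\lceil\omega+6\Delta\rceil .\tag{23}$$

Put $\epsilon=\Delta/\omega$. We shall use the relations

$$\omega^{-1/2}\log n=o(\epsilon),\qquad \epsilon\sqrt\Delta\,\log n\to0,\qquad \epsilon\log^2n\to0 .$$

Let $\bar A,\bar B,\bar\nu,\bar F$ be the values of $A,B,\nu,F_W$ for $W=\bar W$. For all $W$ in (23) we have $EA_j\asymp\omega\mu^{-2}$ and $B_j\asymp\omega\mu^{-1}$. Outside a negligible event, for all these $W$ and all $j$,

$$A_j=\big(1+O(\omega^{-1/2}\log n)\big)EA_j,\qquad \sum_{W<k\le\bar W}(z_k^2-1)\ge-\sqrt\Delta\,\log n .\tag{24}$$

The second bound holds because a noncentral chi-square variable stochastically dominates the central one.

2) *The mean of $\bar F$.* Put $A_*=Q_*+\sum_{k\le\bar W}a_k^2$, $\nu_*=\bar B/A_*$ and $x=A_*/E\bar A-1$. Then $0\le x\le C$. By (4),

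$$\mu A_*-\bar B=\sum_{k\le\bar W}a_k(\mu a_k-1)_+=O(\epsilon^2)\bar B,$$

so $\nu_*=\mu(1+O(\epsilon^2))$. By (24), $\bar\nu=\mu(1+x)(1+o(\epsilon))$. Since $\mu a_k\ge1+c\epsilon$ for $k>\omega+\Delta$, we obtain

$$\nu_*a_k\ge1,\qquad\bar\nu a_k\ge1\qquad(k>\omega+\Delta).\tag{25}$$

Apply $(1+t)^{-1}\ge1-t+t^2-t^3$ to $t=\bar A/E\bar A-1$, for which $E|t|^3=O(\omega^{-3/2})$. This gives

$$E\frac{\bar B^2}{\bar A}\ge\frac{\bar B^2}{E\bar A}+\mathcal V-o(1),\qquad \mathcal V=\frac{\bar B^2\operatorname{Var}\bar A}{(E\bar A)^3}.$$

By (25), $\sum_{\bar W<k\le M_q}\theta_k^2\le\nu_*^2(A_*-E\bar A)$. Consequently

$$E\bar F\le\bar W-\frac{\bar B^2}{A_*}\Big(1+\frac{x^2}{1+x}\Big)-\mathcal V+\sum_{k>M_q}\theta_k^2+o(1).$$

Here

$$\bar W-\bar B^2/A_*\le\sum_{k\le\bar W}(1-\mu a_k)^2+\mu^2Q_*=L(Q_*)+O(\Delta\epsilon^2).$$

For large $n$ we have $Q-Q'\le2(Q-Q_*)$ and $\mu(Q)a_{M_q}\ge2$. Since $L$ is concave,

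$$\sum_{k>M_q}\theta_k^2\le a_{M_q}^{-2}(Q-Q')\le\mu(Q)^2(Q-Q_*)\le L(Q)-L(Q_*).$$

We conclude that

$$E\bar F\le L(Q)-c\,\omega x^2-\mathcal V+o(1).\tag{26}$$

3) *The terms of order one.* Let $W$ satisfy (23). Completing the square gives the identity

$$\bar F-F_W=A(\nu-\bar\nu)^2+\sum_{W<k\le\bar W}\big[(\bar\nu a_k-1)^2+(\bar\nu^2a_k^2-1)(z_k^2-1)\big].$$

The coefficients $\bar\nu^2a_k^2-1$ are nondecreasing, nonnegative by (25), and at most $C(x+\epsilon)$. Summation by parts and (24) yield

$$F_W\le\bar F-A(\nu-\bar\nu)^2+Cx\sqrt\Delta\,\log n+o(1).\tag{27}$$

Introduce

$$\delta=x+|\nu-\bar\nu|/\mu+|v|/\sqrt\omega,$$

which is bounded on the event (24). The three negative quadratic terms in Lemma 3, (26) and (27) add up to at most $-c\,\omega\delta^2$.

Both $\nu/\mu$ and $B_j/(\mu A_j)=(\nu+v_j/r_j)/\mu$ equal $1+O(\delta)+o(1)$. Moreover $B_j/B\to e_j^2$ and $\mu\bar a_j\to d_j$, with $d_j,e_j$ as in (5). Hence $\hat e=e+O(\delta)+o(1)$. By the choice of $\Omega$, the last two terms in Lemma 3 sum to at most

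$$4\operatorname{tr}(D-D_e)+4/J+C\delta+o(1).$$

Similarly,

$$\operatorname{Var}\bar A\ge\sum_{k\le W}a_k^4(4\theta_k^2+2)\ge4\sum_j\Big(\min_{I_j}a_k^2\Big)EA_j-2\sum_{k\le W}a_k^4 .$$

With (24) and $d_0=0$ this gives

$$\mathcal V\ge4\sum_jd_{j-1}^2e_j^2-\frac{2(q+1)}{4q+1}-C\delta-o(1).$$

Collecting these bounds, we have, outside a negligible event and for all $W$ in (23),

$$U_W\le(\bar F-E\bar F)+L(Q)+\kappa_{q,J}-c\,\omega\delta^2+C\delta\sqrt\Delta\,\log n+o(1),$$

where

$$\kappa_{q,J}=4\operatorname{tr}(D-D_e)+\frac4J-4\sum_jd_{j-1}^2e_j^2+\frac{2(q+1)}{4q+1}.$$

The two terms containing $\delta$ sum to at most $C\epsilon\log^2n=o(1)$. Now (22) gives

$$E|\hat\theta^{(q)}-\theta|^2\le L(Q)+\kappa_{q,J}+o(1).\tag{28}$$

By Lemma 2, $\kappa_{q,J}\to\kappa_q$ as $J\to\infty$.

4) *Unknown variance.* Put $\tau=\hat\sigma_q^2/\sigma^2$. Lemma 1(i) and monotonicity give $a_k^2\ge cn$ for $k>n/2$, so $\sum_{k>n/2}\theta_k^2=O(1)$. Hence $|\tau-1|\le n^{-2/5}$ outside a negligible event. Apart from $\tau$, the estimate uses only $z_1,\dots,z_{M_q}$, which are independent of $\tau$. We may therefore treat $\tau$ as fixed.

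Replacing $\sigma$ by $\hat\sigma_q$ changes $\hat\omega$ by $o(\Delta)$ and preserves the bound on its gradient. It also multiplies each $\Gamma_j$ by $\tau$. On the event (24) this changes $U_W$ by $O(|\tau-1|\omega)=o(1)$. Thus (28) remains true.

Now choose $J_n(q)\to\infty$ so slowly that the remainder in (28) is at most $1/J_n(q)$ for all $Q/n\in[1/J_n(q),J_n(q)]$. This choice does not involve $P$, $V$ or $\sigma$. With it, (28) holds with $\kappa_q$ in place of $\kappa_{q,J}$.

5) *Unknown order.* Let $f\in W_2^q(P,V)$ and $p\le q$, and put $b_p=|\Pi_p'\theta|^2$. By (8) and Lemma 1(i),

$$|(I-\Pi_p-\Pi_p')\theta|^2\le Cm_p/\log^2n,\qquad b_p\le CnN_p^{-2p-2}=O(1)\quad\text{if }p<q .$$

We have $\sqrt{M_p}\log n=o(N_p)$, and the bound on $\tau$ in step 4) applies to each $\hat\sigma_p$. Outside a negligible event it follows that

$$|X_p-b_p|\le(b_p+N_p)/3,\qquad|\Pi_p\xi|^2\le2N_p\qquad(p\le q).$$

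These inequalities imply that $\hat p\ge q$ and that $\theta\in\mathcal B_p$ for all $p\le q$. In particular, the last $q$ projections cannot increase the loss.

If $b_q>3N_q$, then $\hat p=q$, and the loss of $\tilde f_n$ is at most that of $\hat\theta^{(q)}$. If $b_q\le3N_q$, the loss is at most the squared diameter of $\mathcal B_q$, which is $O(m_q/\log n)=o(L(Q))$. The final estimate always lies in $\mathcal B_1$, so the negligible event contributes $o(1)$. In both cases the risk is at most $L(Q)+\kappa_q+o(1)$, uniformly in $f$ and in $P\in[P_1,P_2]$. ∎
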